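# A Short Proof of Györfi's Theorem on Adaptive Linear Procedures

Claude

*Autonomous unpublished manuscript*

*Abstract*—**One substitution and one telescoping sum prove that linear stochastic approximation with gain $1/n$ converges whenever the arithmetic means of its coefficients converge, the limit matrix is symmetric and positive definite, and the norms of the matrices are bounded on average.**

## I. Introduction

Adaptive filters, echo cancellers, and linear classifiers often have to solve an equation $AV=W$ whose coefficients are available only as time averages of observations. Györfi [5] derived the strong consistency of such procedures from a single deterministic theorem, which he had proved in [4].

The difficulty in that theorem is that a single step of the recursion need not bring the iterate closer to the solution. The observed matrices may be nonsymmetric, indefinite, and unbounded, and the observed vectors need not be bounded in norm even on average.

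This paper gives a short proof of the full theorem from first principles. The running mean of the observation errors is removed from the iterate by an affine change of variable. The norm of the new variable satisfies a scalar inequality that telescopes, and its sum gives both boundedness and convergence. Section II contains the whole proof. Sections III and IV only illustrate its scope.

## II. Stochastic Approximation for Convergent Means

The procedure of Robbins and Monro [12] was first studied by probabilistic methods. Fritz [3] and Györfi [4] showed that in the linear case one can work along a single sequence of observations, using probability only to verify that certain means converge. We prove the following form of their result. Vectors carry the Euclidean norm and matrices the induced norm.

*Theorem:* Let the $L\times L$ matrices $A_1,A_2,\ldots$ and the $L$-vectors $W_1,W_2,\ldots$ satisfy

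$$\lim_n \frac1n\sum_{i=1}^n A_i=A, \tag{1}$$

$$\lim_n \frac1n\sum_{i=1}^n W_i=W, \tag{2}$$

$$\sup_n \frac1n\sum_{i=1}^n \|A_i\|<\infty, \tag{3}$$

where $A$ is symmetric and positive definite. Then, for every $V_0$, the sequence

$$V_n=V_{n-1}-\frac1n\,(A_nV_{n-1}-W_n),\qquad n\ge1, \tag{4}$$

converges to $A^{-1}W$.

In [5] the means of $\|A_i\|^2$ are assumed to have a finite limit. This implies (3), since $\|A_i\|\le 1+\|A_i\|^2$, so the theorem of [5] is contained in the one above. The weaker hypothesis is not new. As reported in [5], Ljung [10] stated the result with first powers, although a boundedness condition remained unchecked. Walk and Zsidó [14] later proved such a result in Banach spaces (see also [11]), and Kouritzin [6] treated symmetric $A_n$.

The closest earlier work is [14], where partial summation is used to reduce the problem to a recursion with a constant operator, which has its own convergence theorem. For positive semidefinite $A_n$ and more slowly decreasing gains, Kouritzin and Sadeghi [7] divide time into blocks and estimate the matrix product over each block. For nonlinear recursions with Markovian noise, Liu, Chen, and Zhang [9] obtain boundedness from rescaling, the Arzelà–Ascoli theorem, and a limiting differential equation. The proof below needs no auxiliary convergence theorem, products of transition matrices, blocks, or compactness. (The accounts of [3], [4], [6], [10], [11], and [14] rest on memory and on [5] and [7], so the comparison with them is one of method and not line by line.)

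The ingredients have classical origins. Substitution (5) is a near-identity transformation of the Krylov–Bogoliubov type [2]. Such transformations were applied to discrete-time adaptive systems in [1], and are related to the perturbed state method of [8]. The last step is the familiar argument for Mercerian theorems in summability. The observation made here is that, for the gain $1/n$, the plain arithmetic means supply the transformation, after which one summation finishes the proof.

*Proof:* Replacing $V_n$ by $V_n-A^{-1}W$ and $W_n$ by $W_n-A_nA^{-1}W$ preserves (4), so we may assume $W=0$. Then

$$B_n=\frac1n\sum_{i=1}^nA_i-A\to0,\qquad b_n=\frac1n\sum_{i=1}^nW_i\to0 .$$

Fix an integer $N\ge\|A\|$ such that $\|B_n\|\le1/2$ for $n\ge N$. For these $n$ we have $\|(I-B_n)^{-1}\|\le2$, and we define $U_n$ by

$$V_n=(I-B_n)U_n+b_n. \tag{5}$$

It suffices to show that $u_n=\|U_n\|$ tends to zero.

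*The substitution.* Put $d_n=V_n-U_n=b_n-B_nU_n$, and let $n>N$. The means satisfy $n(b_n-b_{n-1})=W_n-b_{n-1}$ and $n(B_n-B_{n-1})=A_n-A-B_{n-1}$. Hence (5) and (4) give, respectively,

$$\begin{aligned}
n(V_n-V_{n-1})&=W_n-A_nU_{n-1}+AU_{n-1}-d_{n-1}+n(I-B_n)(U_n-U_{n-1}),\\
n(V_n-V_{n-1})&=W_n-A_nU_{n-1}-A_nd_{n-1}.
\end{aligned}$$

On equating these, the term $W_n-A_nU_{n-1}$ cancels, and what remains is

$$nU_n=(nI-A)U_{n-1}+(I-B_n)^{-1}\big[(I-A_n)d_{n-1}-B_nAU_{n-1}\big]. \tag{6}$$

The last term has norm at most $\varepsilon_n(1+u_{n-1})$, where

$$\varepsilon_n=2(1+\|A_n\|)\big(\|b_{n-1}\|+\|B_{n-1}\|+\|B_nA\|\big).$$

The factor $1+\|A_n\|$ has bounded means by (3), and the last factor tends to zero. Therefore

$$\frac1n\sum_{i=N+1}^n\varepsilon_i\to0. \tag{7}$$

*The sum.* Let $\lambda>0$ be the least eigenvalue of $A$, and put $q=\max(0,1-\lambda)<1$. Since $\|nI-A\|=n-\lambda\le n-1+q$, identity (6) yields

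$$nu_n-(n-1)u_{n-1}\le qu_{n-1}+\varepsilon_n(1+u_{n-1}).$$

The left side telescopes, so

$$u_n\le\frac Nn\,u_N+\frac1n\sum_{i=N+1}^n\big[qu_{i-1}+\varepsilon_i(1+u_{i-1})\big]. \tag{8}$$

If $u_n$ were unbounded, then $u_n\ge\max(1,u_N,\ldots,u_{n-1})$ for infinitely many $n$. Dividing (8) by $u_n$ for these $n$ and using (7) would give $1\le q+o(1)$, which is impossible. Thus $u_n$ is bounded. Now (7) and (8) give $\limsup_n u_n\le q\limsup_n u_n$, and so $u_n\to0$. ∎

## III. Least Squares

With condition (3), the least squares application of [5] needs second moments of the regressors in place of fourth moments. Let $(X_n,Y_n)$ be a strictly stationary sequence in $R^L\times R$ with $E\|X_1\|^2<\infty$ and $EY_1^2<\infty$, and let $\mathcal F$ be its invariant $\sigma$-algebra. Take $A_n=X_nX_n^T$ and $W_n=X_nY_n$, so that (4) reads

$$V_n=V_{n-1}-\frac1n\big((X_n,V_{n-1})-Y_n\big)X_n. \tag{9}$$

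The ergodic theorem states that the means of an integrable function of a stationary sequence converge almost surely to its conditional expectation given $\mathcal F$ (see [13, th. 3.5.7]). Hence (1)–(3) hold almost surely, with

$$A=E(X_1X_1^T\mid\mathcal F),\qquad W=E(X_1Y_1\mid\mathcal F).$$

The matrix $A$ may be singular, and we deal with this by projection, as in [5]. Let $Q$ be the orthogonal projection onto its kernel. Since $Q$ is $\mathcal F$-measurable, stationarity gives $E\|QX_n\|^2=E\operatorname{tr}(QAQ)=0$. Almost surely, then, every $X_n$ lies in the range of $A$, and by (2) so does $W$.

It follows that $QV_n=QV_0$ and that $(I-Q)V_n$ satisfies (9) within the range of $A$. There $A$ is positive definite, so the theorem gives

$$\lim_nV_n=A^{+}W+QV_0\qquad\text{a.s.},$$

where $A^+$ is the Moore–Penrose inverse. This limit solves $AV=W$, and therefore minimizes $E\{((V,X_1)-Y_1)^2\mid\mathcal F\}$.

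## IV. Examples

### *Nonsymmetric Limits and Banach Spaces*

The proof does not use the dimension. Of $A$ it uses only invertibility and the bound

$$\|nI-A\|\le n-\lambda\qquad\text{for some }\lambda>0\text{ and all large }n. \tag{10}$$

It therefore also covers the setting of [14] for the gain $1/n$. Let $A_n$ and $A$ be bounded operators on a Banach space. Assume (1)–(3), with (1) in operator norm, and suppose that the complex spectrum of $A$ lies in the open right half-plane.

For small $t>0$, the spectral radius of $T=I-tA$ is less than some $\rho<1$. In the equivalent norm $|x|=\sup_{k\ge0}\rho^{-k}\|T^kx\|$ we have $|T|\le\rho$. Thus, for $n\ge1/t$,

$$|nI-A|=\left|\Big(n-\frac1t\Big)I+\frac1t\,T\right|\le n-\frac{1-\rho}{t}.$$

This is (10). Conditions (1)–(3) are unaffected by the change of norm, so the same proof, with $N\ge 1/t$, gives $V_n\to A^{-1}W$.

### *Large Oscillating Coefficients*

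Condition (3) was used only to obtain (7), but it cannot be omitted. Let $L=1$, and for $n\ge1$ put

$$A_n=1+(-1)^n\sqrt n,\qquad V_{n-1}=1-\frac{(-1)^n}{\sqrt n},\qquad W_n=n(V_n-V_{n-1})+A_nV_{n-1}.$$

Then (4) holds by construction, and (1) holds with $A=1$. Moreover,

$$\frac1n\sum_{i=1}^nW_i=V_n-\frac1n\sum_{i=0}^{n-1}V_i+\frac1n\sum_{i=1}^n(-1)^i\Big(\sqrt i-\frac1{\sqrt i}\Big)\to0 .$$

So (2) holds with $W=0$, whereas $V_n\to1\ne A^{-1}W$.
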